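# The Incommensurability Phenomenon in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two correlated data sets, each with $n$ observations of $m$ features, are reduced to $k$ dimensions by separate principal components analyses. Fishkind, Shen, Park and Priebe expressed the resulting Procrustean fitting-error through a distance between the two projection subspaces, as $n\to\infty$ with everything else fixed. We prove a version for all $m$, $n$ and $k$. If each data set is Gaussian and the principal directions are given explicit weights, then the normalized expected error of the formula is at most $C(k/n)^{1/3}$, with $C$ an absolute constant. Nothing is assumed about the dimension, the covariances, the eigengaps, or the dependence between the two data sets. The rate is optimal for every $k$. The weights tend to $1$ in the original setting and can be omitted for spherical data, but in general the formula fails without them.

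## 1 Overview and Outline

When two large data sets describe the same objects, it is convenient to reduce each by principal components analysis (PCA) and compare only the reduced versions. These may fit each other badly even when the originals are highly correlated. Priebe et al. [2] called this the incommensurability phenomenon, and Fishkind, Shen, Park and Priebe [1] quantified it. Their main theorem states that, almost surely,
$$\epsilon^2-\big[(1-\rho)\,2k+\rho\,\eth^2\big]\to0\qquad(n\to\infty).\tag{1}$$
Here $\epsilon$ is the Procrustean fitting-error, $\rho$ is a correlation parameter, and $\eth$ is a variant of the Hausdorff distance between the PCA subspaces.

In (1) the distribution, $m$ and $k$ are fixed, and no rate is given. The proof uses convergence of the sample covariance, which generally fails when $m$ is comparable to $n$ or larger. We show that for Gaussian data a reweighted form of (1) holds however large $m$ is, and we determine its worst-case error up to constants.

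Section 2 treats an idealized scenario from [1], in which no weights are needed. Section 3 states and proves the main result, Theorem 2, and the matching lower bound, Theorem 8. Section 4 gives three illustrations.

### 1.1 Background, and a practical lesson

Concentration inequalities for sample covariances [3] and cross-covariances [4] can make the argument of [1] quantitative, but only when the effective ranks are small compared with $n$.

Beyond that range, the closest work concerns a single data set. In spiked models, Lee, Zou and Wright [5], Dey and Lee [6] and Jung [7] show that the PCA scores of a new observation are shrunk relative to the sample scores. Jung also shows that both kinds of score undergo the same rotation, and estimates the shrinkage by leaving one observation out. For $m\asymp n$, Ledoit and Péché [8] and Lin and Pan [9] compute the population variance along sample eigenvectors.

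Decorrelation of the eigenvectors of two correlated matrices is studied in [10, 12] for Wigner-type matrices. Wang [11] treats PCA with identity covariance, $m\asymp n$ and bounded $k$. The critical noise level $n^{-1/3}$ of [10, 11] underlies our lower bound. We know of no earlier form of (1) for arbitrary dimension and covariance.

Several ideas in the proof are borrowed. Lemma 3 moves a spectral parameter along a characteristic, as in [13], while adding rank-one terms one at a time, as in [14]. Its parametrization is suggested by Biane's treatment of subordination [15]. The normalization in (9) is suggested by the formula of [8]. Lemma 6 uses the classical stability calculation for leave-one-out estimates [16, 17].

The practical lesson is that, for Gaussian data with $k\ll n$, the correlations seen between the two sets of PCA scores reflect those that new observations would have. This remains true when the principal directions themselves are badly estimated.

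## 2 The Two Scientists with many features

Consider the scenario of [1, Section 2] with Gaussian variables. Two scientists record $m$ features on each of $n$ days. For each day and feature there is a signal $Z$ and there are noises $Z',Z''$, all independent standard normal. Fix an accuracy $\gamma\in[0,1]$.

In one version, the scientists record $\gamma Z+\sqrt{1-\gamma^2}\,Z'$ and $\gamma Z+\sqrt{1-\gamma^2}\,Z''$. In the other, each scientist independently records $Z$ with probability $\gamma$, and otherwise records his or her own noise.

Each scientist centers the data, projects onto the leading $k$-dimensional PCA subspace, and rescales to Frobenius norm $\sqrt k$. Let $\epsilon$ be the least Frobenius distance between the two reports over all orthogonal alignments. The square Hausdorff distance $d^2$ between the subspaces is $2k$ minus twice the sum of the cosines of their principal angles.

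**Theorem 1.** *There is an absolute constant $C$ such that, in both versions, for all $\gamma$ and all $1\le k\le\min(m,n-1)$,*
$$\frac1{2k}\,\mathbb E\Big|\epsilon^2-\big[(1-\gamma^2)\,2k+\gamma^2d^2\big]\Big|\le C\,(k/n)^{1/3}.$$

Thus the number of days need only be large compared with $k$, whatever the number of features. The proof is at the end of Section 3.2.

## 3 The dimension-free relationship between fitting-error and projection distance

### 3.1 Preliminaries and the general setting

Let $(\mathbf X_i,\mathbf Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,\mathbf Y)\in\mathbb R^m\times\mathbb R^m$. Denote the covariances by $\Sigma_X,\Sigma_Y\neq0$ and the cross-covariance by $\Sigma_{XY}$. Let $X,Y$ be the $m\times n$ data matrices and $H$ the centering matrix. Put $N=n-1$, and let $1\le k\le\min(m,N)$.

We write $\|\cdot\|_*$ for the sum of all singular values and $S(\cdot)$ for the sum of the $k$ largest. For a random vector or matrix, $\|\cdot\|_q$ is the $L^q$ norm of its Euclidean or Frobenius norm. Only $q\le32$ occurs. Constants in $C$, $O(\cdot)$ and $\lesssim$ are absolute. We put $\delta_r=(r/n)^{1/3}$.

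Take a singular value decomposition $XH=\sum_j\sigma_ju_jv_j^T$ with $\sigma_1\ge\sigma_2\ge\cdots$, and set
$$P_{\mathcal A}=\sum_{j\le k}u_ju_j^T,\qquad \pi_j=\frac{\sigma_j}{(\sum_{i\le k}\sigma_i^2)^{1/2}},\qquad \Pi=\operatorname{diag}(\pi_1,\dots,\pi_k),\qquad \ell_j=u_j^T\Sigma_Xu_j.$$
Primes mark the corresponding objects for $Y$, whose projection is $P_{\mathcal B}$. Let $\mathcal X,\mathcal Y$ be $P_{\mathcal A}XH$ and $P_{\mathcal B}YH$, rescaled to Frobenius norm $\sqrt k$. The quantities in (1) are
$$\epsilon=\min_{Q^TQ=I}\|Q\mathcal X-\mathcal Y\|_F,\qquad \rho=\frac{S(\Sigma_{XY})}{\sqrt{S(\Sigma_X)S(\Sigma_Y)}},\qquad \eth^2=2k\Big(1-\frac{\|P_{\mathcal A}\Sigma_{XY}P_{\mathcal B}\|_*}{S(\Sigma_{XY})}\Big).$$
If $\Sigma_{XY}=0$, then $\rho=0$ and the value of $\eth^2$ is immaterial.

Define $\eth_w^2$ by the same formula as $\eth^2$, with $P_{\mathcal A}$ replaced by
$$\sum_{j\le k}w_ju_ju_j^T,\qquad w_j=\pi_j\sqrt{S(\Sigma_X)/\ell_j}\quad(w_j=1\text{ if }\ell_j=0),$$
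and likewise for $P_{\mathcal B}$.

The sample and population correlations between the two sets of scores form the $k\times k$ matrices
$$\hat\Gamma_{jl}=\langle v_j,v_l'\rangle,\qquad \Gamma_{jl}=\frac{u_j^T\Sigma_{XY}u_l'}{\sqrt{\ell_j\ell_l'}}\qquad(0/0=0).$$
From $\epsilon^2=2k-2\|\mathcal X\mathcal Y^T\|_*$ and the definitions,
$$\epsilon^2=2k\big(1-\|\Pi\hat\Gamma\Pi'\|_*\big),\qquad (1-\rho)\,2k+\rho\,\eth_w^2=2k\big(1-\|\Pi\Gamma\Pi'\|_*\big).\tag{2}$$

We often use $\|AB\|_*\le\|A\|_F\|B\|_F$. We also use $\|g^TAg-\operatorname{tr}A\|_q\lesssim\|A\|_F$ for a standard Gaussian vector $g$.

### 3.2 The result

**Theorem 2.** *Suppose that $\mathbf X$ and $\mathbf Y$ are each Gaussian. Their joint distribution is otherwise arbitrary. For all $1\le k\le\min(m,n-1)$,*
$$\mathbb E\,\|\Pi(\hat\Gamma-\Gamma)\Pi'\|_*\le C\,(k/n)^{1/3},$$
*where $C$ is an absolute constant. Consequently,*
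$$\frac1{2k}\,\mathbb E\Big|\epsilon^2-\big[(1-\rho)\,2k+\rho\,\eth_w^2\big]\Big|\le C\,(k/n)^{1/3}.$$

We first establish Lemmas 3–6. Lemma 3 finds a place at which to cut the spectrum. Lemmas 4 and 5 show that suitably normalized leave-one-out scores are close to the sample scores and are stable. Lemma 6 compares their correlations with $\Gamma$.

In these lemmas $\mathbf X$ and $\mathbf Y$ are each centered Gaussian with invertible covariance, and $m\ge n$. A *scale* is an integer $r$ with $r_*\le r\le c_*N$. Here $r_*$ is a sufficiently large absolute constant and $c_*\le1/200$ is a sufficiently small one.

Put $\psi(\theta)=\theta-\sin\theta\cos\theta=2\int_0^\theta\sin^2$. Then $\psi\ge\frac23\sin^3$ on $[0,\pi]$, and $\psi\le2\pi\sin^2$ on $[0,3\pi/4]$. Given parameters $a,\theta$ and a symmetric operator $K$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let $\theta_j=\arg(a+ir-\lambda_j)\in(0,\pi)$ and
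$$\Xi(K)=\Big|\sum_j\sin\theta_j\,e^{-i\theta_j}-r(\cot\theta-i)\Big|+\Big|\sum_j\psi(\theta_j)-20r\Big|.$$
The first sum equals $r\operatorname{tr}(a+ir-K)^{-1}$.

**Lemma 3.** *Let $K$ be the compression of $X^TX$ to $\mathbf 1^\perp$. For each scale $r$ there are deterministic $\kappa>0$, $a\in\mathbb R$ and $0<\theta\lesssim\delta_r$ such that*
$$\mathbb P\big(\Xi(\kappa K)>r/8\big)\lesssim r^{-2}.$$
*If $\Sigma_X=I_m$, then also $\kappa^2m\le2N\theta^2$.*

**Proof of Lemma 3.** In distribution, $K=\sum_{p\le m}s_pg_pg_p^T$. Here the $s_p$ are the eigenvalues of $\Sigma_X$, and the $g_p\in\mathbb R^N$ are independent standard Gaussian vectors.

*The parameters.* Define $\theta_*$ by $N\psi(\theta_*)=20r$, so that $\theta_*\lesssim\delta_r$. For $0<\theta<\theta_*$ and $\kappa>0$, define $\varphi_p\in(0,\pi)$ by $\cot\varphi_p=(\kappa s_p)^{-1}-\cot\theta$. We choose $\theta,\kappa$ so that
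$$N\psi(\theta)+\sum_p\psi(\varphi_p)=20r,\qquad N\sin^2\theta-\sum_p\sin^2\varphi_p=r.\tag{3}$$
To see that this is possible, note that each $\varphi_p$ increases strictly from $0$ to $\pi-\theta$ with $\kappa$. Since $m\pi/2>20r$, the first equation determines a continuous function $\kappa(\theta)$. The left side of the second equation is then less than $r$ for small $\theta$, and it tends to $N\sin^2\theta_*>r$ as $\theta\uparrow\theta_*$. So (3) has a solution.

If $\Sigma_X=I_m$, the $\varphi_p$ have a common value $\varphi$, and $\psi(\varphi)\le20c_*$ gives $\varphi\le\pi/4$. Hence $\kappa^2m\le m\tan^2\varphi\le2N\theta^2$.

*The process.* Absorb $\kappa$ into the $s_p$, and put
$$\bar t=\cot\theta-i,\qquad \omega_p=\frac{s_p}{1-s_p\bar t}=\sin\varphi_p\,e^{-i\varphi_p},\qquad \tau_p=|\omega_p|^2=-\operatorname{Im}\omega_p\le1,$$
$$z_p=N/\bar t+\sum_{l\le p}\omega_l,\qquad \eta_p=\operatorname{Im}z_p,\qquad K_p=\sum_{l\le p}s_lg_lg_l^T.$$
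By (3), $\eta_p$ decreases to $\eta_m=r$. Set $a=\operatorname{Re}z_m$. With $\theta_{j,p}=\arg(z_p-\lambda_j(K_p))$, define
$$D_p=\eta_p\big(\operatorname{tr}(z_p-K_p)^{-1}-\bar t\big),\qquad L_p=\sum_j\theta_{j,p}-N\theta-\sum_{l\le p}\big(\varphi_l+\operatorname{Im}(\omega_l\bar t)\big),$$
and $V_p=1+|D_p|^2+L_p^2$. Then $V_0=1$. Since $\operatorname{Im}(\omega_l\bar t)=-\sin\varphi_l\cos\varphi_l-\tau_l\cot\theta$,
$$\sum_j\psi(\theta_{j,p})=N\psi(\theta)+\sum_{l\le p}\psi(\varphi_l)+L_p-\operatorname{Re}D_p.\tag{4}$$
Thus $\Xi(K_m)\le3\sqrt{V_m}$. The growth of $V_p$ will be controlled by
$$\nu_p=\tau_p^{3/2}/\eta_p+\tau_p\sqrt r\,/\eta_p^{3/2}.$$
By (3),
$$\sum_p\nu_p\lesssim\frac1r\sum_p\psi(\varphi_p)+\sqrt r\int_r^\infty x^{-3/2}dx\lesssim1.$$

*One step.* Condition on $g_1,\dots,g_{p-1}$, and suppose that $V:=V_{p-1}\le(r/100)^2$. Write $D=D_{p-1}$, and drop the index $p$ from $s,g,\omega,\tau,\eta,\nu,\varphi$. Note that $\tau r/\eta^2\le\nu\le2/r$.

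Let $R_0=(z_{p-1}-K_{p-1})^{-1}$ and $R=(z_p-K_{p-1})^{-1}=R_0-\omega R_0R$. Corresponding eigenvalues of $R$ and $R_0$ have ratio $1+O(1/\eta)$. The identity $\sum_j\sin^2\theta_{j,p-1}=\eta_{p-1}-\operatorname{Im}D$ and (4) therefore give
$$\|R\|_F^2\le\frac1\eta+\frac{Cr}{\eta^2},\qquad \operatorname{tr}|R|^3\lesssim\frac r{\eta^3},\qquad \|\operatorname{Im}R\|_F=\eta\|R^2\|_F\lesssim\frac{\sqrt r}\eta.\tag{5}$$

Let $x=\omega(g^TRg-\bar t)$ and $y=\eta\omega\,g^TR^2g$. Denote their conditional means by $\bar x,\bar y$, and put $\xi=x-\bar x$. Then $\bar x=\omega D/(\eta+\tau)+O(\tau/\eta)$, so $|\bar x|\le1/4$. Moreover,
$$\|\xi\|_q\lesssim\sqrt{\frac\tau\eta},\quad |\bar x|\lesssim\frac{\sqrt{\tau V}}\eta,\quad \|x\|_q^2\lesssim\frac{\tau\sqrt V}\eta,\quad \|y-\bar y\|_q\lesssim\frac{\sqrt{\tau r}}\eta,\quad \|y\|_q\lesssim\sqrt\tau.\tag{6}$$
In particular, the event $\mathcal G=\{|x|\le1/2\}$ fails with probability $\lesssim(\tau/\eta)^3\le\nu/r^2$.

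We have $1-sg^TRg=(s/\omega)(1-x)$. The Sherman–Morrison formula and (5) give
$$\begin{aligned}D_p&=\frac{\eta D}{\eta+\tau}-\bar y-\eta\omega^2\operatorname{tr}(R_0R^2)+\frac y{1-x}\\&=\frac{\eta(1+\omega^2\operatorname{tr}R^2)}{\eta+\tau}\,D+\big[y-\bar y+\bar y\xi\big]+\Big[(y-\bar y)x+\frac{yx^2}{1-x}\Big]+O(\nu).\end{aligned}$$
By the first bound in (5), the coefficient of $D$ has modulus at most $1+C\nu$. By (6), the first bracket has mean zero and variance $O(\nu)$. The second has $L^2$ norm $O(\nu\sqrt V)$ on $\mathcal G$.

Next put $B=\omega R$. Moving $z_{p-1}$ to $z_p$ changes the sum of the angles by $-\operatorname{Im}\operatorname{tr}\log(I-B)$. By interlacing, adding $sgg^T$ changes it by a number in $[0,\pi)$. This number is congruent modulo $2\pi$ to $\arg(1-sg^TRg)$, so on $\mathcal G$ it equals $\varphi+\operatorname{Im}\log(1-x)$. Expanding the logarithms gives, on $\mathcal G$,
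$$L_p-L_{p-1}=-\operatorname{Im}\xi+\tfrac12\operatorname{Im}\big(\operatorname{tr}B^2-\xi^2-2\xi\bar x-\bar x^2\big)+O\big(\|B\|_F^3+|x|^3\big).$$
By (5), both $\|\operatorname{Im}B\|_F$ and $\|\operatorname{Im}\xi\|_q$ are $\lesssim\tau/\sqrt\eta+\sqrt{\tau r}/\eta$. The square of this bound is $O(\nu)$, and its product with $\sqrt{\tau/\eta}$ is $\nu$. So $\operatorname{Im}\xi$ has mean zero and variance $O(\nu)$, while $\operatorname{Im}\operatorname{tr}B^2$ and $\operatorname{Im}(\xi^2)$ are $O(\nu)$ in $L^2$. By (6), the remaining terms are $O(\nu\sqrt V)$ in $L^2$.

Together, the two expansions yield $\mathbb E[V_p1_{\mathcal G}]\le(1+C\nu)V$.

*Stopping.* Stop at the first step at which $\mathcal G$ fails or $V_p>(r/100)^2$. Let $\tilde V_p$ equal $V_p$ before that step and $(r/100)^2$ from that step on. We have shown that $\mathbb E\tilde V_p\le(1+C\nu_p)\mathbb E\tilde V_{p-1}$, so $\mathbb E\tilde V_m\lesssim1$. Stopping therefore has probability $O(r^{-2})$. If it does not occur, then $\Xi(K_m)\le3r/100$. ∎

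Multiplying $\mathbf X$ by a positive constant changes none of $v_j,\Pi,\hat\Gamma,\Gamma$. When working at a given scale, we therefore take $\kappa=1$.

Call an operator $K$ *regular* if $\Xi(K)\le r/2$. For such an operator,
$$\sum_j\sin^2\theta_j\le\tfrac32r,\qquad \sum_j\sin\theta_j\cos\theta_j\ge r\cot\theta-\tfrac r2,\qquad 19r\le\sum_j\psi(\theta_j)\le21r.$$
The angles at most $3\pi/4$ contribute at most $3\pi r$ to the last sum, so $\lambda_r>a+r$. Since $\psi(\pi/4)>1/4$, we also have $\lambda_{100r}<a-r$. For $x\ge a$, define
$$t_K(x)=\sum_{j>100r}\frac1{x-\lambda_j},\qquad p_i(x)=\frac1{(x-\lambda_{100r+i})\,t_K(x)}.$$
The $p_i(x)$ are nonincreasing in $i$ and sum to $1$. Using $r/(a-\lambda_j)=\tan\theta_j$, we obtain
$$t_K(a)\ge\cot\theta-51\ge\frac1{2\theta},\qquad \sum_{j>100r}\frac1{(a-\lambda_j)^2}\le\frac3r,\qquad \sum_ip_i(a)^2\le\theta^2,\qquad p_1(x)\le p_1(a)\le\frac{2\theta}r.\tag{7}$$

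Let $\chi(x)=\min\{1,(x-a)_+/r\}$. Let $h_K=\chi t_K$, taken to be zero below $a$, and let
$$G_K(x)=t_K(\max\{x,a\})\,\frac r{r+(a-x)_+}.$$
Write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=0$. For all real $x,y$,
$$|\chi[x,y]|\le\frac3{r+|y-a|}\le\frac{6\theta}rG_K(y),\qquad |h_K[x,y]|\le\frac{8\theta}rG_K(x)G_K(y).\tag{8}$$
The first inequality is checked separately for $|y-a|\le2r$ and $|y-a|>2r$. The second follows from $G_K(y)\ge t_K(a)\,r/(r+|y-a|)$. For the third we may assume $x>\max(y,a)$. Then $h_K[x,y]=t_K(x)\chi[x,y]+\chi(y)t_K[x,y]$, where the last term is absent if $y\le a$. For $y>a$ we have $|t_K[x,y]|\le p_1(x)t_K(x)t_K(y)$, and (7) applies.

Finally, define
$$\zeta(K)=\min\{1,(2-8\,\Xi(K)/r)_+\},\qquad f_K=\zeta(K)\,h_K/\sqrt n,\tag{9}$$
with $f_K=0$ when $\zeta(K)=0$. Functions of a compressed operator are extended by zero on the orthogonal complement.

Suppose that $K$ is the compression of $K^+$ to $e^\perp$, where $|e|=1$. Append a zero to the list of angles of $K$. By interlacing and Cramer's rule, the $\ell^1$ distance between the two lists of angles is
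$$\vartheta=-\arg\big(e^T(a+ir-K^+)^{-1}e\big)\in(0,\pi).$$
Hence
$$|\Xi(K^+)-\Xi(K)|\le3\vartheta<10,\qquad |\zeta(K^+)-\zeta(K)|\le24\vartheta/r.\tag{10}$$
If both operators are regular, interlacing and (7) also give
$$(1-2\theta/r)\,t_{K^+}\le t_K\le t_{K^+}.\tag{11}$$

**Lemma 4.** *Fix $K^+$ of dimension between $n-2$ and $n$, with $\Xi(K^+)\le3r/8$. Let $e$ be a uniformly random unit vector, and let $K$ be the compression to $e^\perp$, with eigenpairs $(\mu_l,\phi_l)$. Put*
$$c_l=\langle\phi_l,K^+e\rangle,\qquad \mathbf c=\sum_lc_l\phi_l,\qquad T=\Big(\sum_lc_l^2G_{K^+}(\mu_l)^2\Big)^{1/2}.$$
*Then $\|\vartheta\|_8\lesssim\delta_r$ and $\|T\|_8\lesssim\sqrt{nr}$. If $\zeta(K^+)=1$, and $P_r$ projects onto the top $r$ eigenvectors of $K^+$, then*
$$\big\|P_r\big(f_K(K)\mathbf c-\sqrt n\,e\big)\big\|_2\lesssim\sqrt r\,\delta_r.\tag{12}$$

**Proof of Lemma 4.** By (10), $K$ is regular. Let $(\lambda_j,\phi_j^+)$ be the eigenpairs of $K^+$. Write $o_j=\langle\phi_j^+,e\rangle=g_j/|g|$, with $g$ standard Gaussian.

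We have $\vartheta=|\arg W|$ for $W=\sum_jg_j^2/(a+ir-\lambda_j)$, and regularity gives $\|W-\cot\theta\|_8\lesssim1$. Since $|\arg W|\le\pi|W-\cot\theta|\tan\theta$, the first claim follows.

Let $t$ and $p_i$ refer to $K^+$, and put $M(x)=\sum_{j>100r}o_j^2/(x-\lambda_j)$. We next show that
$$Z:=\sup_{x\ge a}\Big|\frac{t(x)}{nM(x)}-1\Big|\quad\text{satisfies}\quad\|Z\|_{16}\lesssim\delta_r.\tag{13}$$
Put $\xi_i=g_{100r+i}^2$ and $Q(x)=\sum_ip_i(x)\xi_i$, so that $t/(nM)=(|g|^2/n)/Q$. The ratio $p_i(x)/p_i(a)$ is nondecreasing in $i$ and is at most $t(a)/t(x)$. There are two cases.

If $t(x)\ge t(a)/2$, summation by parts gives
$$|Q(x)-1|\le2\max_i\Big|\sum_{j\ge i}p_j(a)(\xi_j-1)\Big|.$$

If $t(x)<t(a)/2$, Chebyshev's sum inequality and (7) give
$$\tfrac12<1-\frac{t(x)}{t(a)}=(x-a)t(x)\sum_ip_i(a)p_i(x)\le(x-a)t(x)\sum_ip_i(a)^2\le\frac{\theta^2}{p_1(x)}.$$
So $p_1(x)\le2\theta^2$, and summation by parts gives
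$$|Q(x)-1|\le3\max_i\frac{|\sum_{j\le i}(\xi_j-1)|}{i+\theta^{-2}}.$$

Both maxima are $O(\theta)$ in $L^{32}$ by Doob's inequality, applied in the second case on dyadic ranges of $i$.

For a lower bound on $Q$, let $\bar\xi_i$ be the average of $\xi_1,\dots,\xi_i$. Then $Q(x)$ is a convex combination of the $\bar\xi_i$, with weights $i(p_i-p_{i+1})$. The indices $i<r$ have total weight at most $rp_1\le1/2$, so $Q(x)\ge\frac12\min_{i\ge r}\bar\xi_i$. Doob's inequality for the reverse submartingale $1/\bar\xi_i$ gives $\|\sup_x1/Q(x)\|_{32}\lesssim\|1/\bar\xi_r\|_{32}\lesssim1$. Since also $\||g|^2/n-1\|_{32}\lesssim n^{-1/2}$, this proves (13).

Let $P$ project onto the top $100r$ eigenvectors of $K^+$, and put $y_x=\sum_{j>100r}o_j\phi_j^+/(x-\lambda_j)$. Then $(x-K^+)y_x=e-Pe$. Pairing with $\phi_l$ and using $K^+\phi_l=\mu_l\phi_l+c_le$ gives
$$c_lM(x)=\langle\phi_l,Pe\rangle+(x-\mu_l)\langle\phi_l,y_x\rangle.\tag{14}$$
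Take $x=\max(\mu_l,a)$. Bessel's inequality yields $T\le n(1+Z)(|Pe|+r|y_a|)$. By (7), both $|Pe|$ and $r|y_a|$ are $O(\sqrt{r/n})$ in $L^{16}$. This proves the bound on $T$.

The same formula for $K^+\phi_l$ gives $(\lambda_j-\mu_l)\langle\phi_l,\phi_j^+\rangle=c_lo_j$. Therefore, for any function $f$,
$$\big(f(K^+)-f(K)\big)\phi_j^+=o_j\Big(f(\lambda_j)e+\sum_lf[\lambda_j,\mu_l]\,c_l\phi_l\Big).\tag{15}$$

Now (14) with $x=\mu_l>a$, together with (11), gives
$$|h_K(K)\mathbf c-n\chi(K)Pe|\lesssim n(Z+\theta)|Pe|.$$
Also, (15) and (8) give
$$n\big|(\chi(K^+)-\chi(K))Pe\big|\le n|Pe|^2(1+6\theta T/r).$$
Both right sides are $O(\sqrt{nr}\,\delta_r)$ in $L^2$, since $\sqrt{r/n}\le\delta_r$. If $\zeta(K^+)=1$, so is $(1-\zeta(K))|h_K(K)\mathbf c|\le24\vartheta T/r$. As $P_r\chi(K^+)P=P_r$, these three bounds prove (12). ∎

For a deterministic subspace $\mathcal V\subset\mathbb R^n$, let $K_{\mathcal V}$ be the compression of $X^TX$ to $\mathcal V$, and put
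$$F_{\mathcal V}=f_{K_{\mathcal V}}(K_{\mathcal V})\,X^T.$$
This matrix sends an observation to a normalized, smoothly truncated vector of its scores. Let $(\mathbf X_0,\mathbf Y_0)$ be a further independent observation.

**Lemma 5.** *Let $\mathcal V^-\subset\mathcal V$ have codimension one, with both dimensions between $N-2$ and $N$. Then*
$$\|F_{\mathcal V}\mathbf X_0\|_4+\|F_{\mathcal V^-}\mathbf X_0\|_4\lesssim\sqrt r,\qquad \|(F_{\mathcal V}-F_{\mathcal V^-})\mathbf X_0\|_4\lesssim\delta_r.$$

**Proof of Lemma 5.** Append $\mathbf X_0$ to $X$, and let $e$ be the new coordinate vector. Let $K^+,K,K^-$ be the compressions of the enlarged Gram matrix to $\mathcal V\oplus\mathbb Re$, $\mathcal V$ and $\mathcal V^-$. Their laws are orthogonally invariant. Lemma 4 therefore applies to each consecutive pair, conditionally on the spectrum of the larger member, whenever that member has $\Xi\le3r/8$. We use its notation for $(K^+,K)$, and add tildes for $(K,K^-)$.

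By (10), both $F_{\mathcal V}$ and $F_{\mathcal V^-}$ vanish unless $\Xi(K^+),\Xi(K)\le3r/8$. All norms below are restricted to this event.

We have $|F_{\mathcal V}\mathbf X_0|=|f_K(K)\mathbf c|\le T/\sqrt n$, which gives the first bound for $\mathcal V$. The same argument applies to $\mathcal V^-$.

Put $h=h_K$ and $\Delta=h(K)-h(K^-)$. Then
$$\sqrt n\,(F_{\mathcal V}-F_{\mathcal V^-})\mathbf X_0=\big(\zeta(K)-\zeta(K^-)\big)h(K)\mathbf c+\zeta(K^-)(h-h_{K^-})(K^-)\mathbf c+\zeta(K^-)\Delta\mathbf c.$$
By (10), the first term has length at most $24\tilde\vartheta T/r$. By (11), the second has length $\lesssim(\theta/r)\sqrt n\,|F_{\mathcal V^-}\mathbf X_0|$. Both are $O(\sqrt n\,\delta_r)$ in $L^4$.

For the third term, condition on the $\mu_l$, the $|c_l|$ and $|\mathbf X_0|$. These determine $T$ and the spectra of $K$ and $K^+$. By orthogonal invariance, we may take $(\phi_l)$ to be a Haar-distributed basis, and the signs of the $c_l$ to be uniform and independent of each other and of this basis. The operator $\Delta$ does not depend on those signs. Khintchine's inequality, followed by (15) and (8) for $(K,K^-)$, gives
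$$\|\Delta\mathbf c\|_4^2\lesssim\Big\|\sum_lc_l^2|\Delta\phi_l|^2\Big\|_2\le\Big\|\sum_lc_l^2G_K(\mu_l)^2\langle\phi_l,\tilde e\rangle^2\Big\|_4\,\Big\|1+\frac{64\theta^2\tilde T^2}{r^2}\Big\|_4.$$
Conditionally, each $\langle\phi_l,\tilde e\rangle^2$ is $O(1/n)$ in $L^4$. So the first factor is $\lesssim\|T^2\|_4/n\lesssim r$. The second is $\lesssim1+n\delta_r^2/r$. Their product is $O(n\delta_r^2)$, as required. ∎

Let $F$ correspond to $\mathcal V=\mathbf 1^\perp$. Let $F_i$ and $F_{ij}$ correspond to the subspaces of $\mathbf 1^\perp$ on which the indicated coordinates vanish. These matrices do not depend on the omitted observations.

With $K=K_{\mathbf 1^\perp}$, let $\Omega_r=\{\zeta(K)=1\}$. On $\Omega_r$, define for $j\le r$
$$\tilde v_j=\frac1{\sqrt n}\big(v_j^TF_i\mathbf X_i\big)_{i\le n}\in\mathbb R^n,\qquad \alpha_j=\sigma_j\,t_K(\sigma_j^2)\sqrt{\ell_j/n}>0.$$
Then $v_j^TF=\alpha_ju_j^T/\sqrt{\ell_j}$. Make the same construction for $Y$ at a scale $r'$, with its own parameters. The definition of $\Gamma_{jl}$ extends to $j\le r$ and $l\le r'$.

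**Lemma 6.** *For all scales $r,r'$,*
$$\mathbb E\,1_{\Omega_r\cap\Omega'_{r'}}\sum_{j\le r,\ l\le r'}\big(\langle\tilde v_j,\tilde v_l'\rangle-\alpha_j\alpha_l'\Gamma_{jl}\big)^2\lesssim\max(r,r')\,\delta_{\min(r,r')}^2,\tag{16}$$
$$\mathbb E\,1_{\Omega_r}\sum_{j\le r}\big(|\tilde v_j-v_j|^2+(\alpha_j-1)^2\big)\lesssim r\,\delta_r^2.\tag{17}$$

**Proof of Lemma 6.** Assume $r\le r'$. Put $W_i=F_i(\mathbf X_i\mathbf Y_i^T-\Sigma_{XY})F_i'^T$, and define $W_{ij}$ in the same way with $F_{ij},F'_{ij}$ in place of $F_i,F_i'$. Both have mean zero when observation $i$ is integrated out, and $W_{ij}$ does not involve observation $j$. Hence, for $i\ne j$,
$$\mathbb E\langle W_i,W_j\rangle=\mathbb E\langle W_i-W_{ij},\,W_j-W_{ji}\rangle.$$
Lemma 5 and Hölder's inequality give $\|W_i\|_2\lesssim\sqrt{rr'}$ and
$$\|W_i-W_{ij}\|_2\lesssim\sqrt{r'}\,\delta_r+\sqrt r\,\delta_{r'}\le2\sqrt{r'}\,\delta_r.$$
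The latter bound also holds for $F_i\Sigma_{XY}F_i'^T-F\Sigma_{XY}F'^T$, by Jensen's inequality and $\Sigma_{XY}=\mathbb E\,\mathbf X_0\mathbf Y_0^T$. Therefore
$$\Big\|\frac1n\sum_iF_i\mathbf X_i\mathbf Y_i^TF_i'^T-F\Sigma_{XY}F'^T\Big\|_2\lesssim\sqrt{rr'/n}+\sqrt{r'}\,\delta_r\lesssim\sqrt{r'}\,\delta_r.$$
The terms squared in (16) are entries of this matrix in the orthonormal systems $(v_j)$ and $(v'_l)$. This proves (16).

For (17), let $e_i$ be the $i$th coordinate vector, let $\varsigma=\sqrt{1-1/n}$, and apply (12) to $K^+=K_{\mathbf 1^\perp}$ and $e=He_i/\varsigma$. We obtain
$$\|1_{\Omega_r}P_r(F_iXe-\sqrt n\,e)\|_2\lesssim\sqrt r\,\delta_r.$$
Here $P_re=P_re_i/\varsigma$ and $Xe=\varsigma(\mathbf X_i-\bar{\mathbf X}_{-i})$, where $\bar{\mathbf X}_{-i}$ is the mean of the other observations. By Gaussianity, $\sqrt N\,\bar{\mathbf X}_{-i}$ is a copy of $\mathbf X$ independent of $F_i$. Lemma 5 gives $\|F_i\bar{\mathbf X}_{-i}\|_2\lesssim\sqrt{r/n}$. It follows that
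$$\|1_{\Omega_r}P_r(F_i\mathbf X_i-\sqrt n\,e_i)\|_2\lesssim\sqrt r\,\delta_r.$$
Squaring and averaging over $i$ bounds the terms $|\tilde v_j-v_j|^2$ in (17).

Finally, $|\alpha-1|\le2|\alpha^2-x^2|+3|x-1|$ for all $\alpha,x\ge0$, as one checks separately for $x\ge\frac12$ and $x<\frac12$. Take $x=|\tilde v_j|$, and use the diagonal terms of (16) with $Y=X$ and $r'=r$. This bounds the terms $(\alpha_j-1)^2$. ∎

**Proof of Theorem 2.** Put $\mathcal E=\|\Pi(\hat\Gamma-\Gamma)\Pi'\|_*$. Both $\hat\Gamma$ and $\Gamma$ are matrices of inner products between two families of vectors of length at most one. For $\Gamma$ these are the standardized scores of $(\mathbf X_0,\mathbf Y_0)$, viewed in $L^2$. Hence $\mathcal E\le2$. We may therefore assume that $n$ is large and $2k\le c_*N$. Centering makes the means irrelevant.

We may also assume that $m\ge n$ and that the covariances are invertible. Indeed, append $n$ zero coordinates to both vectors, add independent $N(0,sI)$ noises, and let $s\downarrow0$. The nonzero singular values of $XH$ and $YH$ are almost surely simple, so their singular vectors converge up to sign, and the corresponding $\ell_j,\ell_l'$ have positive limits. The remaining $\pi_j,\pi'_l$ tend to zero. Thus $\mathcal E$ converges almost surely, and bounded convergence applies.

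Fix a scale $b$. Let $r_h=2^hb$ for $0\le h\le J$, where $J$ is the least index with $r_J\ge k$. These are scales, and $r_J\le bk$. Partition $\{1,\dots,k\}$ into blocks $I_h$ by assigning $j$ to the least $h$ with $j\le r_h$. For $j\in I_h$, construct $\tilde v_j,\alpha_j,\tilde v_j',\alpha_j'$ at scale $r_h$. Note that
$$\pi_j^2,\ \pi_j'^2\le1/j\le b/r_h\qquad(j\in I_h).$$
Let $\Omega=\bigcap_h(\Omega_{r_h}\cap\Omega'_{r_h})$. By Lemma 3, $\mathbb P(\Omega^c)\lesssim b^{-2}$.

On $\Omega$, put $A=\big(\sum_{j\le k}\pi_j^2(|\tilde v_j-v_j|^2+(\alpha_j-1)^2)\big)^{1/2}$, and define $A'$ likewise. By (17),
$$\|1_\Omega A\|_2^2+\|1_\Omega A'\|_2^2\lesssim b\sum_h\delta_{r_h}^2\lesssim b^{5/3}\delta_k^2.$$

Let $E_{jl}=\langle\tilde v_j,\tilde v_l'\rangle-\alpha_j\alpha_l'\Gamma_{jl}$ and $B=\|\Pi E\Pi'\|_*$. On each block $I_h\times I_{h'}$, bound the diagonal factor belonging to the later block in operator norm, and the other two factors in Frobenius norm. By (16),
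$$\|1_\Omega B\|_2\lesssim\sqrt b\sum_{h,h'}\delta_{r_{\min(h,h')}}\lesssim\sqrt b\,\delta_{r_J}\sum_{i\ge0}(i+1)2^{-i/3}\lesssim b^{5/6}\delta_k.$$

Replacing $\hat\Gamma_{jl}$ by $\langle\tilde v_j,\tilde v_l'\rangle$ changes $\Pi\hat\Gamma\Pi'$ by at most $A+A'+AA'$ in the norm $\|\cdot\|_*$. Replacing $\Gamma_{jl}$ by $\alpha_j\alpha_l'\Gamma_{jl}$ changes $\Pi\Gamma\Pi'$ by at most the same amount. Since $\mathcal E\le2$, it follows that $\mathcal E\le B+4(A+A')$ on $\Omega$. Consequently,
$$\mathbb P(\mathcal E>s\delta_k)\lesssim b^{-2}+b^{5/3}s^{-2}.$$
For $s$ between a large constant and $2/\delta_k$, the integer $b=\lceil s^{6/11}\rceil$ is a scale, and the right side is $O(s^{-12/11})$. For larger $s$ the probability is zero. Integration gives $\mathbb E\,\mathcal E\lesssim\delta_k$. The second assertion follows from (2). ∎

For spherical data the weights can be omitted.

**Theorem 7.** *If $\Sigma_X$ and $\Sigma_Y$ in Theorem 2 are multiples of $I_m$, then $\mathbb E\|\hat\Gamma-\Gamma\|_*\lesssim k\delta_k$, and*
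$$\frac1{2k}\,\mathbb E\Big|\epsilon^2-\big[(1-\rho)\,2k+\rho\,\eth^2\big]\Big|\le C\,(k/n)^{1/3}.$$

**Proof of Theorem 7.** Rescale so that $\Sigma_X=\Sigma_Y=I_m$. The bracket equals $2k-2\|\Gamma\|_*$, and both $\Gamma$ and $\hat\Gamma$ have operator norm at most $1$. By Theorem 2, it suffices to show that
$$\mathbb E\,\|\Pi-I/\sqrt k\|_F\lesssim\sqrt{k/n}.\tag{18}$$

Let $M=\max(m,N)$ and $\mu=\min(m,N)$. The $\sigma_j$ are the singular values of an $M\times\mu$ standard Gaussian matrix. We use two known facts:

- $\mathbb E\sigma_1\le\sqrt M+\sqrt\mu$ and $\mathbb E\sigma_\mu\ge\sqrt M-\sqrt\mu$ [18].
- The $\sigma_j$ are distributed as the singular values of a $\mu\times\mu$ bidiagonal matrix $B$ with independent chi-distributed entries. The degrees of freedom are $M,\dots,M-\mu+1$ on the diagonal and $\mu-1,\dots,1$ beside it [19].

We claim that $\mathbb E(\sigma_1-\sigma_k)\lesssim\sqrt k$. If $\mu<4k$, this follows from the first fact. Otherwise let $L=\lfloor\sqrt{\mu/k}\rfloor$. For $h\le k$, let $x_h$ be the normalized indicator of $\{(h-1)L+1,\dots,hL-1\}$. The matrix $(x_h^TBx_{h'})$ is diagonal, so $\sigma_k\ge\min_hx_h^TBx_h$. Each of these $k$ variables has variance at most $2$ and mean at least
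$$\sqrt{M-kL}+\frac{L-2}{L-1}\sqrt{\mu-kL}-2\ge\sqrt M+\sqrt\mu-C\sqrt k.$$
Taking the minimum lowers this bound on the mean by at most $\sqrt{2k}$, which proves the claim.

Finally, $\|\Pi-I/\sqrt k\|_F\le2(\sigma_1-\sigma_k)/\sigma_1$ and $\mathbb P(\sigma_1^2<M/2)\lesssim1/M$. This gives (18). ∎

**Proof of Theorem 1.** In both versions of Section 2, each data set is standard Gaussian and $\Sigma_{XY}=\gamma^2I_m$. Thus $\rho=\gamma^2$ and $\rho\,\eth^2=\gamma^2d^2$, and Theorem 7 applies. ∎

### 3.3 Optimality of the rate

**Theorem 8.** *There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and $1\le k<n$ there is $\beta\in(0,1)$ such that, for all sufficiently large $m$, jointly Gaussian data with $\Sigma_X=\Sigma_Y=I_m$ and $\Sigma_{XY}=\beta I_m$ satisfy*
$$\frac1{2k}\,\mathbb E\Big|\epsilon^2-\big[(1-\rho)\,2k+\rho\,\eth_w^2\big]\Big|\ge c\,(k/n)^{1/3}.$$
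*The same holds with $\eth^2$ in place of $\eth_w^2$.*

**Proof of Theorem 8.** Let $X_\perp,Y_\perp$ be the restrictions of $X,Y$ to $\mathbf 1^\perp$. They are standard Gaussian matrices with correlation $\beta$. Fix $n,k,\beta$ and let $m\to\infty$. In probability, $X_\perp^TX_\perp/m$ and $Y_\perp^TY_\perp/m$ tend to $I$, and $X_\perp^TY_\perp/m$ tends to $\beta I$. Hence $\Pi,\Pi'\to I/\sqrt k$ and $\Gamma-\beta^2\hat\Gamma\to0$. With or without weights, the quantity to be bounded is therefore
$$(1-\beta^2)\,\mathbb E\|\hat\Gamma\|_*/k+o(1).$$
It suffices to prove $\mathbb E\|\hat\Gamma\|_*\gtrsim k$ when $1-\beta$ is a small constant times $\delta_k$.

For a scale $r$, take the parameters of Lemma 3 and put $K=\kappa X_\perp^TX_\perp$ and $K'=\kappa Y_\perp^TY_\perp$. Then $\kappa^2m\lesssim n\delta_r^2=r/\delta_r$. Let $\Phi$ be a Lipschitz matrix function with $0\preceq\Phi(K)\preceq\sum_{j\le k}v_jv_j^T$. Then
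$$\|\hat\Gamma\|_*\ge\|\hat\Gamma\|_F^2\ge\operatorname{tr}\big(\Phi(K)\Phi(K')\big).$$
For $\beta$-correlated standard Gaussian vectors, the Hermite expansion gives $\mathbb Ef(g)f(g')\ge\mathbb Ef^2-(1-\beta)\mathbb E|\nabla f|^2$. The differential of $X_\perp\mapsto K$ has norm at most $2\kappa\sigma_1$, and $\mathbb E\sigma_1^2\lesssim m$. Thus
$$\mathbb E\|\hat\Gamma\|_*\ge\mathbb E\|\Phi(K)\|_F^2-C(1-\beta)\,\kappa^2m\,\operatorname*{ess\,sup}\|\nabla\Phi\|^2,\tag{19}$$
where $\|\nabla\Phi\|$ is the Hilbert–Schmidt norm of the differential in $K$. Since $\partial\theta_j/\partial\lambda_j=\sin^2\theta_j/r$, we have $\|\nabla\zeta\|^2\lesssim r^{-3}$.

Suppose first that $r:=\lfloor c_*k\rfloor\ge r_*$. Take $\Phi=\zeta(K)\chi(K)$, which is admissible because $100r\le k$. Lemma 3 gives $\mathbb E\|\Phi\|_F^2\ge r/2$. The squared norm of the differential of $\chi(K)$ is at most $\sum_{i,j}\chi[\lambda_i,\lambda_j]^2$, with $\chi'$ on the diagonal. For regular $K$, only pairs with $\min(i,j)\le100r$ contribute. By (8), the sum is $\lesssim r\sum_j\sin^2\theta_j/r^2\lesssim1$. So the right side of (19) is at least $r/2-C(1-\beta)r/\delta_r$, which suffices.

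Otherwise $k$ is bounded, and we take $r=r_*$. As $m\to\infty$, $(X_\perp^TX_\perp-mI)/\sqrt m$ converges in law to the $N\times N$ Gaussian orthogonal ensemble. For that ensemble, $N^{1/6}$ times the gap between the two largest eigenvalues converges in law to an almost surely positive variable [20]. Put $\varrho=c_1\kappa\sqrt m\,N^{-1/6}$, with $c_1$ a small absolute constant. Then $\mathbb P(\lambda_1-\lambda_2\ge\varrho)\ge3/4$ for $n\ge n_0$ and large $m$. Take
$$\Phi=\zeta(K)\min\{1,(\lambda_1-\lambda_2)/\varrho\}\,v_1v_1^T.$$
Then $\mathbb E\|\Phi\|_F^2\ge1/2$. The differential of $v_1v_1^T$ has squared norm $\sum_{j\ge2}(\lambda_1-\lambda_j)^{-2}$. Splitting this sum at $100r$ and using (7) gives $\|\nabla\Phi\|^2\lesssim1+\varrho^{-2}$. The right side of (19) is thus at least $1/2-C(1-\beta)n^{1/3}$, which again suffices. ∎

### 3.4 The weights in fixed dimension

**Proposition 9.** *Fix $m$, $k$ and any distribution with finite second moments. Almost surely $w_j,w_j'\to1$ as $n\to\infty$. Hence (1) is equivalent to the same statement with $\eth_w^2$.*

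**Proof of Proposition 9.** By the strong law, $\sigma_j^2/N$ and $\ell_j$ both tend to $\lambda_j(\Sigma_X)$. If this limit is positive, then $w_j\to1$. If it is zero, then eventually $XH$ has the same range as $\Sigma_X$, so $\ell_j=0$ and $w_j=1$. The same holds for $Y$. ∎

## 4 Illustrations

### 4.1 A first illustration: the weights are needed

Let $\mathbf X=\mathbf Y$ be Gaussian with covariance $\operatorname{diag}(\lambda I_k,I_{m-k})$, where $\lambda>1$. Then $\epsilon=0$ and $\rho=1$. The matrix $\Pi\Gamma\Pi$ is positive semidefinite with trace $1$, so $\eth_w^2=0$ and the weighted formula is exact.

Now fix $n,k$ and let $m\to\infty$. Since $u_j=XHv_j/\sigma_j$ and $\sigma_j\to\infty$, the first $k$ coordinates of $u_j$ tend to zero. Hence $\eth^2\to2k(1-1/\lambda)$ in probability. For every $n$ and $k$, the unweighted formula can therefore be wrong by nearly the whole range $2k$.

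### 4.2 A second illustration: moment assumptions are not enough

Let $\mathbf X=sg$ and $\mathbf Y=sg'$, where $s$ is uniform on $[1,2]$, the vectors $g,g'$ are standard Gaussian, and all three are independent. These data are spherical and sub-Gaussian, uniformly in $m$. Since $\rho=0$, both formulas predict $\epsilon^2\approx2k$.

As $m\to\infty$, however, both centered Gram matrices, divided by $m$, tend to $H\operatorname{diag}(s_1^2,\dots,s_n^2)H$. The nonzero eigenvalues of this matrix are almost surely simple, by strict interlacing. Thus $\epsilon\to0$. The Gaussian hypothesis of Theorem 2 cannot be replaced by a sub-Gaussian tail bound.

### 4.3 The incommensurability phenomenon with many features

Take jointly Gaussian data with $\Sigma_X=\Sigma_Y=I_m$ and $\Sigma_{XY}=\beta I_m$, where $0\le\beta<1$. Put $O_{jl}=\langle u_j,u_l'\rangle$. Theorem 7 gives $\mathbb E\|\hat\Gamma-\beta O\|_*\lesssim k(k/n)^{1/3}$.

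Transposing $X_\perp$ and $Y_\perp$ produces the same model with $N$ features and $m+1$ observations, and it exchanges $\hat\Gamma$ and $O$. So also $\mathbb E\|O-\beta\hat\Gamma\|_*\lesssim k(k/m)^{1/3}$. Combining the two bounds with (2) and (18) gives
$$\mathbb E\,\frac{\epsilon^2}{2k}\ \ge\ 1-\frac C{1-\beta^2}\Big(\frac k{\min(m,n)}\Big)^{1/3}.$$
The fitting-error is thus asymptotically maximal even when $\beta\to1$, provided that $1-\beta\gg(k/\min(m,n))^{1/3}$.

## 5 Summary and discussion

With explicit weights on the principal directions, the relationship (1) holds for Gaussian data sets in every dimension. Its worst-case normalized error is of order $(k/n)^{1/3}$. It is therefore valid uniformly over dimensions and covariances if and only if $k/n\to0$. In fixed dimension it agrees with the theorem of [1], and for spherical data the original formula holds unchanged.

Unlike (1), our dimension-free bound is in expectation and requires each data set to be Gaussian. It also concerns only the PCA subspaces, whereas [1] allows arbitrary subspaces for spherical data. Section 4.2 shows that some structural assumption on the distribution is needed. We do not know whether linear images of vectors with independent coordinates would suffice.

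## References

1. D. E. Fishkind, C. Shen, Y. Park, C. E. Priebe. On the incommensurability phenomenon. *J. Classification* 33 (2016); arXiv:1301.1954.
2. C. E. Priebe, D. J. Marchette, Z. Ma, S. Adali. Manifold matching: joint optimization of fidelity and commensurability. *Braz. J. Probab. Stat.* 27 (2013).
3. V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23 (2017).
4. J. Chen, D. Sanz-Alonso. Concentration inequalities for sample cross-covariances. arXiv:2605.16733.
5. S. Lee, F. Zou, F. A. Wright. Convergence and prediction of principal component scores in high-dimensional settings. *Ann. Statist.* 38 (2010).
6. R. Dey, S. Lee. Asymptotic properties of principal component analysis and shrinkage-bias adjustment under the generalized spiked population model. arXiv:1607.08647.
7. S. Jung. Adjusting systematic bias in high dimensional principal component scores. arXiv:1708.05026.
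8. O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151 (2011).
9. Z. Lin, G. Pan. Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.
10. C. Bordenave, G. Lugosi, N. Zhivotovskiy. Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Related Fields* 177 (2020).
11. H. Wang. Resampling sensitivity of high-dimensional PCA. arXiv:2212.14531.
12. G. Cipolloni, L. Erdős, J. Henheik, O. Kolupaiev. Eigenvector decorrelation for random matrices. arXiv:2410.10718.
13. P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. *Electron. Commun. Probab.* 24 (2019).
14. J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41 (2012).
15. P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* 46 (1997).
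16. W. H. Rogers, T. J. Wagner. A finite sample distribution-free performance bound for local discrimination rules. *Ann. Statist.* 6 (1978).
17. O. Bousquet, A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.* 2 (2002).
18. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I (2001).
19. I. Dumitriu, A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.* 43 (2002).
20. J. A. Ramírez, B. Rider, B. Virág. Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24 (2011).
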